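# Mixed Bregman Clustering on the Line with Near-Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed Bregman clustering gives each cluster two centroids, one for each direction of a Bregman divergence. The second centroid is almost free in Lloyd-type iterations. We ask what it does to the *optimal* clustering, and we answer for $n$ points on the real line, where regular Bregman clusters are intervals and can be found in polynomial time. We first show that optimal mixed clusters can overlap, but that for every divergence at most $O(\log n)$ of them do so at any point. This bound is tight. It yields a $(1+\varepsilon)$-approximation in time $(n/\varepsilon)^{O(\log n)}$ with no assumption on curvature; for Kullback-Leibler and Itakura-Saito divergences, polynomial time suffices. We then show that quasi-polynomial time is needed in general. Under the Exponential Time Hypothesis, no algorithm reaches ratio $1+1/n$ in time $n^{o(\log n/(\log\log n)^2)}$. With weights written in binary, mixed Bregman clustering on the line is NP-hard.

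## 1 Introduction

Clustering numbers usually means cutting the line into intervals. For $k$-means this goes back to Fisher [Fis58], and it is the reason why a problem that is NP-hard in the plane [MNV12] can be solved on the line by dynamic programming. Nielsen and Nock [NN14] extended this to Bregman clustering [BMDG05], and Grønlund et al. [GLM+17] gave faster algorithms. These results hold for every Bregman divergence, however badly conditioned.

Our starting point is the mixed Bregman clustering of Nock, Luosto and Kivinen [NLK08]. To soften the asymmetry of a divergence, they average its two directions with weights $\alpha$ and $1-\alpha$ and keep a separate centroid for each. Both centroids have closed forms, so a local search step is about as cheap as before. We ask whether the second centroid is equally harmless for the optimum. Are optimal mixed clusters of numbers still intervals? If not, how entangled can they be, and how hard are they to find?

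The first contribution describes their shape. They are intervals when the curvature parameter $\rho_\psi$ of [NLK08] is small. For Itakura-Saito divergence they may be nested, and the best partition into two intervals can be worse than the optimum by a factor linear in $n$. Yet for every divergence and fixed $\alpha$, only $O(\log n)$ optimal clusters can straddle a point. Approximation schemes follow, and neither their ratio nor their running time involves $\rho_\psi$.

The second contribution is a nearly matching lower bound. Logarithmic overlap leaves enough room to simulate a two-dimensional grid of constraints. For each fixed rational $\alpha\in(0,1)$, and assuming the Exponential Time Hypothesis (ETH), the best running time for ratio $1+1/n$ is $n^{(\log n)^{1-o(1)}}$. At $\alpha=0$ and $\alpha=1$ the exact optimum takes polynomial time. The hard instances use piecewise quadratic generators that are part of the input.

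Earlier guarantees for the mixed potential come from seeding. They hold in any dimension, but lose a factor of order $\rho_\psi^2\log k$ against a benchmark that also includes a dual potential [NLK08]. Ackermann et al. [ABS11] prove hardness of regular Bregman clustering by reduction from the Euclidean problem, which is easy on the line. Nested optimal partitions have been studied for other objectives by Boros and Hwang [BH96]. Our reduction starts from the tiling problem of Marx [Mar07] and uses the view of a two-page book embedding as a pair of stacks [CLR87]. Quasi-polynomial bounds of a similar form are known for hyperbolic intersection graphs [Kis20].

Section 2 fixes notation. Section 3 gives the structure of optimal clusterings and the algorithms. Section 4 discusses their tightness, with one proof in an appendix, and Section 5 lists open problems.

## 2 Definitions

*Divergences.* Let $\psi$ be strictly convex and differentiable on an open interval $\mathbb X$, and let
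$$\Delta(x\|y)\doteq\psi(x)-\psi(y)-(x-y)\psi'(y).$$
This also equals $\Delta_{\psi^\star}(\psi'(y)\|\psi'(x))$, where $\psi^\star$ is the convex conjugate. Fix $0<\alpha<1$ and put $\beta\doteq\min\{\alpha,1-\alpha\}$. The loss of a point $x$ with respect to a pair $C=(c,c^\star)$ is the mixed divergence
$$\ell_C(x)\doteq\alpha\Delta(x\|c)+(1-\alpha)\Delta(c^\star\|x).\tag{1}$$
Since $\Delta(x\|z)-\Delta(x\|y)-\Delta(y\|z)=(x-y)(\psi'(y)-\psi'(z))$, we have
$$\Delta(x\|z)\ge\Delta(x\|y)+\Delta(y\|z)\quad\text{whenever $y$ lies between $x$ and $z$.}\tag{2}$$
The *length* of an interval with endpoints $a,b$ is $\lambda(a,b)\doteq\min\{\Delta(a\|b),\Delta(b\|a)\}$. By (2), subintervals with disjoint interiors have total length at most that of the whole interval.

*Clustering.* The data form a finite set $\mathcal S\subset\mathbb X$ with positive integer weights $w_x$ of total $n\ge2$. Unless stated otherwise, it is given as a list of $n$ numbers with repetitions. For $k\le|\mathcal S|$, the optimal potential is
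$$\psi_{\rm opt}\doteq\min_{\mathcal C\subset\mathbb X^2,\ |\mathcal C|\le k}\ \sum_{x\in\mathcal S}w_x\min_{C\in\mathcal C}\ell_C(x).\tag{3}$$
A set $A$ of weight $w_A$ has the centroid pair $C_A=(c_A,c_A^\star)$, where $c_A$ is the weighted mean of $A$ and $\psi'(c_A^\star)$ is the weighted mean of $\psi'$ on $A$. Write $\ell_C(A)\doteq\sum_{x\in A}w_x\ell_C(x)$. Expanding the definitions gives, as in [NLK08],
$$\ell_C(A)-\ell_{C_A}(A)=w_A\big(\alpha\Delta(c_A\|c)+(1-\alpha)\Delta(c^\star\|c_A^\star)\big).\tag{4}$$
An *optimal clustering* is a partition of $\mathcal S$ into $k$ nonempty clusters with $\sum_A\ell_{C_A}(A)=\psi_{\rm opt}$. By (3), dividing the weight of a point between clusters cannot bring the cost below $\psi_{\rm opt}$.

The *span* of $A$ is $[\min A,\max A]$. The *depth* of a clustering is the largest number of spans with a common point. Clusters $A\ne B$ *cross* if $a<b<a'<b'$ for some $a,a'$ in one and $b,b'$ in the other. They are *opposed* if $(c_A-c_B)(c_A^\star-c_B^\star)<0$.

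Our algorithms count arithmetic operations and evaluations of $\psi$, $\psi'$ and $(\psi')^{-1}$ at unit cost.

## 3 Mixed Bregman Clustering on the Line

### 3.1 The Shape of Optimal Clusters

The regular case is settled by the following result, in which $\alpha=0$ follows from $\alpha=1$ by duality.

**Theorem 1.** [NN14] *For $\alpha\in\{0,1\}$, some optimal clustering has depth one, and it can be found in time $O(|\mathcal S|^2k)$.*

With two centroids, overlap becomes possible, but only when the centroids disagree on the order of the clusters.

**Lemma 1.** *In an optimal clustering, two clusters whose spans meet are opposed. If $\psi'$ is convex or concave, no two clusters cross.*

*Proof.* Let $A\neq B$ be clusters and $D\doteq\ell_{C_A}-\ell_{C_B}$. We claim that $D<0$ on $A$. Optimality gives $D\le0$ there. If $D(x)=0$ for some $x\in A$, then serving $x$ by $C_B$ is also optimal. By (4), $C_B$ is then the centroid pair of $B\cup\{x\}$, so $C_B=(x,x)$. Hence $\ell_{C_A}(x)=0$ and $C_A=C_B$. One pair is now spare, and placing it on a point of $B$ lowers the cost, a contradiction. By symmetry, $D>0$ on $B$.

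Expanding (1) gives
$$D(x)=\alpha\big(\psi'(c_B)-\psi'(c_A)\big)\,x+(1-\alpha)(c_B^\star-c_A^\star)\,\psi'(x)+\text{const}.$$
If the clusters are not opposed, $D$ is monotone and their spans are disjoint. If $\psi'$ is convex or concave, then $D$ is convex or concave, and its sign cannot alternate over four points. □

On the line, and for $\psi$ twice continuously differentiable, the parameter $\rho_\psi^2$ of [NLK08] is the ratio of the largest to the smallest value of $\psi''$ on the span of $\mathcal S$.

**Lemma 2.** *If $\rho_\psi^2\le7/4$, no two optimal clusters are opposed.*

*Proof.* Scale $\psi$ so that $1\le\psi''\le7/4$. Suppose that $c_A<c_B$ and $c_A^\star>c_B^\star$. Let $U=A\cup B$ and
$$h(t)\doteq w_{B\cap(t,\infty)}-\frac{w_B}{w_U}\,w_{U\cap(t,\infty)}.$$
Then
$$X\doteq\int h=w_B(c_B-c_U)>0,\qquad Y\doteq\int h\psi''=w_B\big(\psi'(c_B^\star)-\psi'(c_U^\star)\big)<0.$$
By (4), dividing $U$ into $A$ and $B$ saves $\alpha G(X)+(1-\alpha)G^\star(Y)$, where
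$$G(X)=w_B\Delta(c_U+X/w_B\|c_U)+w_A\Delta(c_U-X/w_A\|c_U)$$
and $G^\star$ is the same expression for $\psi^\star$ around $\psi'(c_U^\star)$. The function $G$ increases strictly for $X\ge0$. Also $\frac47\gamma Y^2\le G^\star(Y)\le\gamma Y^2$, with $\gamma=(1/w_A+1/w_B)/2$.

Replace $B$ by the rightmost part of $U$ of weight $w_B$, and call the new quantities $h_1,X_1,Y_1$. Let $h_+$ and $h_-$ be the positive and negative parts of $h$. Then $h_1\ge h_+$. Since $h$ is negative somewhere, $X_1>X$. Moreover,
$$|Y|\le\tfrac74\int h_--\int h_+\le\tfrac34\int h_+\le\tfrac34Y_1 .$$
As $9/16<4/7$, both savings increase, contradicting optimality. □

The next lemma needs no curvature bound. It compares the gain from splitting one cluster with the cost of merging two others.

**Lemma 3.** *An optimal clustering contains at most $11+8/\beta$ pairwise opposed clusters with weights in a range $[W,2W]$.*

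*Proof.* Suppose that $A_1,\dots,A_r$ are such clusters and $r>11+8/\beta$. Number them so that $c_1<\dots<c_r$ and $c_1^\star>\dots>c_r^\star$.

Split $A_i$ at a weighted median $\mu_i$ into halves of equal weight, dividing the weight of $\mu_i$ if necessary. The point $\mu_i$ lies between $c_i$ and the mean of one half. It also lies between $c_i^\star$ and the second centroid of one half. By (2) and (4), the split gains at least
$$\frac{\beta W}{2}\big(\lambda(c_i,\mu_i)+\lambda(\mu_i,c_i^\star)\big).$$
Let $G$ be the larger of the gains for $i=1$ and $i=r$. The four intervals joining $\mu_i$ to $c_i$ and to $c_i^\star$, for $i\in\{1,r\}$, have total length at most $4G/(\beta W)$.

These four intervals cover $[c_1,c_r]$. Indeed, a point $z$ of that interval lies in $[c_1,c_1^\star]$ if $z\le c_1^\star$, and in $[c_r^\star,c_r]$ otherwise. In particular $G>0$. They also cover $[c_r^\star,c_1^\star]$, as we see by distinguishing $z\ge c_1$ from $z<c_1$.

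For $2\le i\le r-2$, let $I_i=[c_i,c_{i+1}]$ and $I_i^\star=[c_{i+1}^\star,c_i^\star]$. Among the endpoints of the four intervals, only $\mu_1,\mu_r,c_1^\star,c_r^\star$ can be interior to some $I_i$, and only $\mu_1,\mu_r,c_1,c_r$ to some $I_i^\star$. So for at least $r-11$ indices, each of $I_i$ and $I_i^\star$ lies inside one of the four intervals. Summing over these indices,
$$\sum_i\big(\alpha\lambda(I_i)+(1-\alpha)\lambda(I_i^\star)\big)\le\frac{4G}{\beta W}.$$
Serve $A_i\cup A_{i+1}$ by the best pair in $\{c_i,c_{i+1}\}\times\{c_i^\star,c_{i+1}^\star\}$. By (4), this adds at most $2W$ times the $i$th summand. Some merge therefore costs at most $8G/(\beta(r-11))<G$. It involves neither $A_1$ nor $A_r$, so merging and splitting together improve the clustering, a contradiction. □

Cluster weights fall into at most $1+\log_2n$ dyadic ranges, so the three lemmas give the following.

**Theorem 2.** *For every generator, every optimal clustering has depth at most $(11+8/\beta)(1+\log_2n)$. It has no crossing if $\psi'$ is convex or concave, and it has depth one if $\rho_\psi^2\le7/4$.*

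### 3.2 Turning Shape into Algorithms

We first restrict the centroids to a small set whose size does not depend on $\psi$.

**Lemma 4.** *For $0<\varepsilon\le1$, one can list $O(n^4/\varepsilon^2)$ candidate pairs such that every nonempty $A\subseteq\mathcal S$ has a candidate $C$ with $\ell_C(A)\le(1+\varepsilon)\ell_{C_A}(A)$.*

*Proof.* Let $T=\lceil n/\varepsilon\rceil$, and divide each gap between consecutive data points into $2T$ equal parts. The data points and division points are the candidates for $c$.

If $c_A$ is a data point, take $c=c_A$. Otherwise it lies in a gap $(a,b)$, and $A$ has points on both sides of that gap. Suppose that $c_A\ge(a+b)/2$; the other case is symmetric. Round $c_A$ down to a candidate $c$. For $t\in[c,c_A]$ we have $c_A-t\le(t-a)/T$, so
$$\Delta(c_A\|c)=\int_c^{c_A}(c_A-t)\,d\psi'(t)\le\frac1T\int_a^{c_A}(t-a)\,d\psi'(t)=\frac{\Delta(a\|c_A)}T.$$
By (2), it follows that $w_A\Delta(c_A\|c)\le\varepsilon\sum_{x\in A}w_x\Delta(x\|c_A)$. The same construction for $\psi^\star$ and the points $\psi'(x)$ gives candidates for $c^\star$. Take all pairs and apply (4). □

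**Theorem 3.** *For every generator and $0<\varepsilon\le1$, a clustering of potential at most $(1+\varepsilon)\psi_{\rm opt}$ can be found in time $(n/\varepsilon)^{O(\beta^{-1}\log n)}$. If $\psi'$ is convex or concave, it can be found in time $(n/\varepsilon)^{O(1)}$, uniformly in $\alpha$.*

*Proof.* Fix an optimal clustering and give each cluster its candidate from Lemma 4.

For the first claim, sweep the points from left to right. A state records the next point, the number of pairs opened so far, and the set of candidates currently open. We allow at most $k$ openings, and we limit the size of the open set to the depth bound of Theorem 2. A move opens a candidate, closes one, or serves the next point $x$ by an open candidate $C$ at cost $w_x\ell_C(x)$.

Every complete sequence of moves gives a solution with at most $k$ pairs. The fixed clustering gives such a sequence, by opening each pair at the first point of its cluster and closing it after the last. A shortest path in the state graph therefore has the required cost.

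For the second claim, let $I$ range over sets of consecutive data points. Define $F(I,j,C)$, for $j\ge0$, as the least of the following applicable values:

1. $w_x\ell_C(x)$, if $I=\{x\}$;
2. $F(I',j',C)+F(I'',j-j',C)$, over cuts of $I$ into two nonempty consecutive parts and $0\le j'\le j$;
3. $F(I,j-1,C')$, over candidates $C'$, if $j\ge1$.

Each value is the cost of serving $I$ with $C$ and at most $j$ other pairs.

Suppose that $I$ consists of $j$ whole clusters and a subset $A'$ of another cluster, and that $A'$ avoids the spans of those $j$ clusters. Let $C$ be the candidate of that other cluster, or any candidate if $A'$ is empty. We show by induction on $(|I|,j)$ that $F(I,j,C)$ is at most the cost of the fixed solution on $I$.

If $A'$ is nonempty, use rule 1, or use rule 2 with a cut next to a point of $A'$. Such a cut divides none of the whole clusters. If $A'$ is empty, let $B$ be the cluster of the leftmost point of $I$. As there is no crossing, $B$ avoids the spans of the other clusters in $I$, and we use rule 3 with the candidate of $B$.

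The last argument also shows that $\min_CF(\mathcal S,k-1,C)\le(1+\varepsilon)\psi_{\rm opt}$. □

The second claim covers Kullback-Leibler divergence ($\psi'=\log x$), Itakura-Saito divergence ($\psi'=-1/x$), and all strictly convex power generators on the positive half-line.

## 4 Discussion

It is natural to ask whether the overlap allowed by Theorem 2 really occurs, and whether it matters. With extra clusters it does not matter. Overlaying the two optima of Theorem 1 gives at most $2k-1$ intervals, and their mixed potential is at most $\psi_{\rm opt}$, since refinement increases neither one-sided potential. With exactly $k$ clusters the situation is different.

**Lemma 5.** *Take Itakura-Saito divergence, $k\ge2$ and an integer $\theta\ge9/\beta$. There are data with $n\le3\theta^{k-1}$ whose unique optimal clustering has depth $k$. Every other partition into $k$ clusters costs at least $\beta(\theta-2)/(2k)$ times as much.*

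*Proof.* Level $i\in\{1,\dots,k\}$ consists of the two points $\exp(\pm L\theta^i)$, each of weight $\theta^{k-i}$, where $L=2\ln n$. In terms of its arithmetic, geometric and harmonic means, a cluster costs
$$w_A\big(\alpha\ln({\rm AM}/{\rm GM})+(1-\alpha)\ln({\rm GM}/{\rm HM})\big).$$
A single level thus costs $2\theta^{k-i}\ln\cosh(L\theta^i)<2L\theta^k$.

Suppose that $A$ meets $s\ge2$ levels, the lowest being $i$. Then $w_A\ge\theta^{k-i}$ and
$$\ln({\rm AM}/{\rm HM})\ge\ln(\max A/\min A)-2\ln n\ge L\theta^i(\theta^{s-1}-2).$$
So $A$ costs at least
$$\beta L\theta^k(\theta^{s-1}-2)>2L\theta^k(2s-1)\ge2L\theta^k(|A|-1).$$
Every partition into $k$ clusters has $\sum_A(|A|-1)=k$. If exactly $u<k$ of its clusters are whole levels, the others cost more than $2L\theta^k(k-u)$. This exceeds the cost of the $k-u$ broken levels, so the partition into levels is the unique optimum. Any other partition has a cluster meeting two levels, which gives the ratio. □

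So depth $\Theta(\log n)$ occurs for fixed $\alpha$, and for $k=2$ intervals can lose a factor $\Omega(n)$.

We now turn to the running time. For a suitable generator, light points can be made to choose between a wide cluster and one nested deep inside it. This can be arranged on either side of the nest. The following structure records which clusters can interact in this way.

A *tree system* consists of an ordered rooted tree with $N\ge2$ nodes, height $H$ and at most two children per node, together with these data.

- The nodes have distinct real *slopes* $\sigma_v$ and nonempty *lists* $\Lambda_v\subseteq\{-T,\dots,T\}$.
- The right branch of $v$ is the sequence of nodes reached by repeatedly moving to the last child. The left branch uses the first child. Node $v$ *sees* the first node of larger slope on its right branch and the first node of smaller slope on its left branch, when these exist.
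- There is a family of *equations* $\sum_{v\in E}s_v=0$. Of any two nodes in an equation, one sees the other. Two equations share at most one node.

The system is *solvable* if some choice of $s_v\in\Lambda_v$ satisfies all equations.

**Lemma 6.** *Let $R_{ij}\subseteq\{0,\dots,t-1\}^2$ be nonempty for $1\le i,j\le m$, where $m\ge2$. In polynomial time one can build a tree system with $N=O(m^2)$, $H=O(m\log m)$ and $T=t^2$ that is solvable if and only if there are $x_1,\dots,x_m,y_1,\dots,y_m$ with $(x_i,y_j)\in R_{ij}$ for all $i,j$.*

*Proof.* We grow trees upwards, keeping a left and a right stack of nodes. Each node on the right stack is the root or lies on its right branch, and has larger slope than all its proper ancestors. The left stack is symmetric, with smaller slopes. Nodes nearer the root are nearer the top, and the root is never on both stacks. Consequently, all slopes on the left stack are below all slopes on the right stack.

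To *add* a node, make it the parent of the current root and give it a fresh slope between those of the two stacks. It sees the old root. To add it *at the right stack*, take its slope just below that of the top node $u$, and above those of the proper ancestors of $u$. It then sees $u$ as well, and we pop $u$. Adding at the left stack is symmetric. The new root may then be pushed on one stack. These operations preserve the properties above.

Say that a tree *represents* a set of rows if each stack holds $m$ nodes and the following holds. The stack values, read from bottom to top, extend to a solution exactly when both sequences equal $(ty_1,\dots,ty_m)$ for some $y$ that admits a suitable $x_i$ in each of these rows.

*One row $i$.* Start with a leaf. For $j=1,\dots,m$, call the current root $a$ and perform these steps.

1. Push $a$ on the right. Add $b$ and push it on the left.
2. Add $z$ at the right stack, popping $a$. Push $z$ on the left.
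3. Add $b'$ and push it on the right. Add $a'$ at the left stack, popping $z$.

Impose $s_a+s_b+s_z=0$ and $s_z+s_{b'}+s_{a'}=0$. Give $a,a'$ the list $\{0,\dots,t-1\}$, give $b,b'$ that list multiplied by $t$, and give $z$ the list $\{-x-ty:(x,y)\in R_{ij}\}$. The equations say that $s_{a'}=s_a$, $s_{b'}=s_b$ and $(s_a,s_b/t)\in R_{ij}$. The resulting tree represents row $i$.

*Combining two trees.* All new nodes have the full list $\{-T,\dots,T\}$. In the first tree, repeat $m$ times: add a node at the right stack, require its value and that of the popped node to sum to zero, and push it on the left. Do the mirror operation in the second tree.

Shift slopes so that those of the first tree are all below those of the second. Join the trees, in this order, under a new root of intermediate slope. Keep the left stack of the first tree and the right stack of the second.

The top $m$ entries of each stack now carry $-ty_1,\dots,-ty_m$, read from the top, for the vector $y$ of the respective tree. Repeat $m$ times: add $u$ at the left stack, add $u'$, and add $u''$ at the right stack. Along the chain formed by the first popped node, $u$, $u'$, $u''$ and the second popped node, require consecutive values to sum to zero. This equates the popped values. The new tree represents the union of the two sets of rows.

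Each row and each combination uses $O(m)$ nodes. Combining the rows along a balanced binary tree gives the stated bounds. □

The next lemma, proved in the appendix, realizes any tree system on the line. Its implicit constants depend only on $\alpha$.

**Lemma 7.** *Fix a rational $\alpha\in(0,1)$. From a tree system one can compute, in time polynomial in $N$ and $T$, a rational piecewise quadratic generator, weighted data of total weight $NT\le n\le(N^HT)^{O(1)}$, and a number $\tau$ with the following property for $k=N$. If the system is solvable, then $\psi_{\rm opt}\le\tau$. Otherwise $\psi_{\rm opt}>(1+1/n)\tau$.*

**Theorem 4.** *Fix a rational $\alpha\in(0,1)$, and consider mixed Bregman clustering on the line with a piecewise quadratic generator given in the input.*

1. *With weights written in binary, the problem is NP-hard.*
2. *For a list of $n$ numbers, no polynomial-time algorithm achieves ratio $1+1/n$ unless $\mathrm{FPT}=\mathrm{W}[1]$.*
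3. *Under ETH, no algorithm achieves that ratio in time $n^{o(\log n/(\log\log n)^2)}$, even on inputs of bit size $n^{O(1)}$.*

*Proof.* For these generators the cost of a partition can be computed exactly in polynomial time. Ratio $1+1/n$ therefore separates the two cases of Lemma 7. Below, an empty relation $R_{ij}$ means that we answer no at once.

To find a clique of size $m$ in a graph with $t$ vertices, let $R_{ii}$ be equality and let $R_{ij}$ be adjacency for $i\ne j$. Lemmas 6 and 7 give the first claim. They also give
$$\log n=O(m\log^2m+\log t),\tag{5}$$
so an algorithm polynomial in $n$ would make Clique fixed-parameter tractable. This proves the second claim.

ETH implies that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [IPZ01]. Divide the vertices into $m=\lceil\sqrt\nu/\log\nu\rceil$ nearly equal groups, and index the colorings of each group using $t=3^{\lceil\nu/m\rceil}$ symbols. Let $R_{ii}$ be equality on proper colorings, and let $R_{ij}$ be compatibility. By (5), $\log n=O(\sqrt\nu\log\nu)$. The running time in the third claim would then be $2^{o(\nu)}$. □

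For $\varepsilon=1/n$, Theorem 3 runs in time $n^{O(\log n)}$. Under ETH its exponent is thus optimal up to a factor $O((\log\log n)^2)$.

## 5 Conclusions and Open Problems

A second centroid changes the optimization problem already in one dimension. Optimal clusters need not be intervals, their overlap is $\Theta(\log n)$ in the worst case, and this overlap makes accurate clustering a quasi-polynomial task. Kullback-Leibler and Itakura-Saito divergences escape the lower bound because their optimal clusters never cross.

Our algorithms are approximation schemes, and we do not know whether the exact optimum for those two divergences can be found in polynomial time. It is also open whether every generator admits a polynomial-time algorithm for each constant $\varepsilon$, and whether the factor $(\log\log n)^2$ can be removed. Finally, it would be interesting to know the largest $\rho_\psi$ for which optimal clusters are always intervals.

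## Appendix: Proof of Lemma 7

We design the graph of $\psi'$. Each node of the tree gets two heavy points that force a cluster. A small displacement of one of its centroids encodes $s_v$, and light points make the potential reproduce the squares of the equations. Throughout, "descendant" means proper descendant.

**Paths.** Until the last step, we replace the graph of $\psi'$ by a *path*, that is, a polygonal curve along which both coordinates are nondecreasing. Data and centroids are points of the path, and weights are positive rationals. For $z=(x,y)$ and $z'=(x',y')$, put
$$\Delta(z\|z')\doteq\int_{z'}^{z}(Y-y')\,dX=\int_z^{z'}(X-x)\,dY,$$
integrating along the path. On the graph of a derivative this is the Bregman divergence. On any path it lies between $0$ and $(x-x')(y-y')$, and it satisfies (2).

With the origin on the path, let $f(z)=\int_0^zY\,dX$ and $g(z)=\int_0^zX\,dY$. Then $\Delta(z\|z')=f(z)+g(z')-xy'$, so
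$$\ell_C(z)=\alpha f(z)+(1-\alpha)g(z)-\alpha y_c\,x-(1-\alpha)x_{c^\star}\,y+\alpha g(c)+(1-\alpha)f(c^\star).\tag{6}$$
In particular, the difference of two losses is affine in $z$. Identity (4) also follows, with $c_A$ any path point at the mean abscissa of $A$ and $c_A^\star$ any path point at its mean ordinate.

**The construction.** Replace the slopes by their ranks $1,\dots,N$. Let
$$K=\lceil100N^2/\beta^2\rceil,\qquad \xi=8/K^4,\qquad r_v=K^{6\,\mathrm{ht}(v)},$$
where leaves have height $0$. We define a path $\Gamma_v$ for each node, writing $r=r_v$, $p=\sigma_vr/\alpha$ and $q=-r/(1-\alpha)$. Note that $p$ and $|q|$ lie in $[r,Kr/100]$.

Concatenate the paths of the children of $v$ in order, starting at the origin and ending at a point $(x_0,y_0)$. For a leaf this point is the origin. Precede this by the polygonal line
$$(q-K^2r,\,-4Kr-K^2r),\quad(q,-4Kr),\quad(q,0),\quad(0,0),$$
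and follow it by
$$(x_0,y_0),\quad(x_0,p),\quad(4Kr,p),\quad(4Kr,K^2r),\quad(4Kr+K^2r,\,2K^2r).$$
We call these the coordinates of $v$. The width and height of $\Gamma_v$ are at most $4K^2r$, so inductively $x_0,y_0\le\xi r$. We work on the path of the root.

The two diagonal segments of $\Gamma_v$ are its *pads*. The vertical segments at $x=q$ and $x=4Kr$ are its left and right *walls*. The horizontal segment at $y=p$ is its *shelf*.

Place two *anchors*, each of weight $r^{-2}$, at $(q,-2Kr)$ and $(2Kr,p)$. Their mean is $(\bar x_v,\bar y_v)=(Kr+q/2,\,-Kr+p/2)$. Their centroid pair thus has $c$ on the shelf and $c^\star$ on the left wall. Denote its loss by $\ell_v$.

**Claim A.** *All anchors, served by their own pairs, cost at most $4N^2/\beta$. A pair serving anchors of two different nodes pays at least $50N^2/\beta$.*

For the anchors of $v$, the two nonzero divergences are each at most $(|q|+\xi r)p\le4Nr^2/\beta$. They have coefficients $\alpha r^{-2}$ and $(1-\alpha)r^{-2}$, which proves the first statement.

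Now let $(c,c^\star)$ serve anchors $z_u,z_v$ of distinct nodes with $r_u\le r_v=r$. Use the coordinates of $v$.

- If $u$ is not a descendant of $v$, a pad of $v$ separates the anchors. Half of it lies between $c$ and one anchor, whose divergence to $c$ is then at least $K^4r^2/8$.
- Suppose that $u$ is a descendant and $z_v$ is the right anchor. If $y_c\le r/2$, the shelf gives $\Delta(z_v\|c)\ge Kr^2/2$. Otherwise, the width of the last pad of $u$ gives $\Delta(z_u\|c)\ge K^2r_u(r/2-\xi r)\ge K^2r_u^2/4$.
- Suppose that $u$ is a descendant and $z_v$ is the left anchor. If $x_{c^\star}\ge-r/2$, then $\Delta(c^\star\|z_v)\ge Kr^2$. Otherwise, the height of the first pad of $u$ gives $\Delta(c^\star\|z_u)\ge K^2r_ur/2$.

In each case the weighted cost is at least $\beta K/2\ge50N^2/\beta$, proving the claim.

The *window* on a wall of $v$ is the segment where $|y-\sigma_vx|\le r/2$, in the coordinates of $v$. Both windows lie in the interiors of their walls.

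**Claim B.** *Suppose that $v$ sees $u$ on its right (left) branch. Throughout the right (left) window of $v$, every other node $w$ satisfies $\ell_w\ge\min\{\ell_u,\ell_v\}+1/4$. Moreover, $\ell_v-\ell_u$ is at most $-r^2/4$ at the bottom of that window and at least $r^2/4$ at its top.*

Let $w'$ be a descendant of a node $w$, and write $z=(x',y')$ in the coordinates of $w$. The centroids of $w'$ lie in $[0,\xi r_w]^2$. Those of $w$ satisfy $f(c^\star)=0$ and $0\le\alpha g(c)\le N\xi r_w^2$. Hence (6) gives
$$\big|\ell_w(z)-\ell_{w'}(z)-r_w(y'-\sigma_wx')\big|\le\xi r_w\big(|x'|+|y'|+(N+1)r_w\big).\tag{7}$$
For $w=v$ and $z$ in the window, the right side is at most $3K^2\xi r^2\le r^2/4$. This proves the second statement.

Next let $w$ be a descendant of $v$, and let $z=(x,y)$ be a window point in the coordinates of $v$. Then
$$|x-x'|,\ |y-y'|\le\xi r,\qquad r_w\le r\le|x|,\qquad |y|\le(N+1)|x|.$$
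By (7), $\ell_w-\ell_{w'}$ differs from $r_w(y-\sigma_wx)$ by at most $(3N+6)\xi r_w|x|\le r_w|x|/4$. It therefore differs from $r_wx(\sigma_v-\sigma_w)$ by at most $3r_w|x|/4$. So it has the sign of $x(\sigma_v-\sigma_w)$ and absolute value at least $1/4$.

We have $x>0$ in the right window and $x<0$ in the left one. By the definition of seeing, $u$ thus beats each of its descendants by at least $1/4$. It also beats each node between $v$ and $u$ on the branch by that margin.

Any other descendant $w\ne u$ of $v$ has its path on the far side of $\Gamma_u$ from the window. A pad separates the centroids of $w$ from those of $u$, so (2) gives $\ell_w\ge\ell_u+K^4/2$.

Finally, if $w\ne v$ is not a descendant of $v$, its centroids lie beyond the pads of $v$. Then $\ell_w\ge K^4r^2/2$. The bounding box of $\Gamma_v$ without its pads gives $\ell_v\le10K^3r^2$. This proves the claim.

**Encoding the variables.** Let $\delta>0$ be small. Below, $O^*(\cdot)$ hides a factor $(N^HT)^{O(1)}$ independent of $\delta$. All requirements on $\delta$ are met by taking $1/\delta$ to be a sufficiently large fixed integer power of $N^HT$.

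A *link* is a pair of nodes in a common equation. There are at most $2N$ links, and each has its own window. For a link $e$ in which $v$ sees $u$, let $x_e$ be the abscissa of the window and put
$$a_{e,u}=\alpha(\bar x_u-x_e),\qquad a_{e,v}=\alpha(\bar x_v-x_e),$$
in common coordinates. These two numbers have the same sign, and their absolute values lie in $[\alpha r_v,4\alpha Kr_v]$.

Let $d_v$ count the equations containing $v$. Summing over all links that contain $v$, in either role, define
$$\kappa_v=d_v+\sum_{e=\{u,v\}}a_{e,v}/a_{e,u}.$$
Let $\pi_v$ be the piecewise linear interpolation of $s^2$ at the points of $\Lambda_v$, defined on the convex hull of $\Lambda_v$.

Replace the shelf of $v$ by a staircase whose horizontal steps have heights $p+\delta s$, for $s\in\Lambda_v$. Put the vertical step between consecutive list values $s<s'$ at abscissa
$$\bar x_v+\delta\kappa_vr_v^2(s+s')/(2\alpha).$$
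Adjust the two adjoining vertical segments, and move the right anchor vertically onto the top step. Points and divergences change by $O^*(\delta)$, so Claims A and B hold up to that error.

Let $\ell_{v,s}$ be the loss of a pair with $c^\star$ on the left wall and $c$ on the staircase at height $p+\delta s$. Here $s$ is any real number in the convex hull of $\Lambda_v$. Integrating $X\,dY$ up the staircase in (6) gives the exact formula
$$\ell_{v,s}(z)=\ell_v(z)+\alpha\delta s(\bar x_v-x)+\tfrac12\delta^2\kappa_vr_v^2\pi_v(s).\tag{8}$$
From now on $\ell_v$ denotes the part of (8) that does not depend on $s$. It is within $O^*(\delta)$ of its former value, and differences $\ell_v-\ell_u$ are still affine. The two anchors of $v$ contribute a constant plus $\delta^2\kappa_v\pi_v(s)$.

**Encoding the equations.** Consider a link in which $v$ sees $u$, and drop the subscript $e$. Let
$$\Theta=8\alpha Kr_vT,\qquad\omega=\frac{4\Theta}{a_ua_v},\qquad M=6000NK^2T^2.$$
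Let $\theta$ run over the midpoints of $M$ equal subintervals of $[-\Theta,\Theta]$. For each $\theta$, place a point of weight $\delta\omega/M$ in the window where $\ell_v-\ell_u=\delta\theta$. Claim B shows that these points exist.

If every node $w$ has a pair with loss $\ell_{w,s_w}$, Claim B also shows that these points are best served by $u$ or $v$. By (8), they cost
$$\text{const}+\frac{\delta^2\omega}{M}\sum_\theta\min\{a_us_u,\ \theta+a_vs_v\}+O^*(\delta^3).$$
We have $|a_us_u-a_vs_v|\le\Theta$, and for $|P-Q|\le\Theta$,
$$\frac1{2\Theta}\int_{-\Theta}^{\Theta}\min\{P,\theta+Q\}\,d\theta=\frac{P+Q}2-\frac{(P-Q)^2}{4\Theta}-\frac\Theta4.$$
The average over midpoints differs from this integral by at most $\Theta/M$. Since $\omega\Theta\le256K^2T^2$, these errors total at most $\delta^2/10$ over all links. Apart from errors and constants, the link thus contributes
$$\delta^2\Big(2s_us_v-\frac{a_u}{a_v}s_u^2-\frac{a_v}{a_u}s_v^2+\frac\omega2(a_us_u+a_vs_v)\Big).$$

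Collect the linear terms of all links as $\delta^2\sum_v\gamma_vs_v$. Shift the right anchor of $v$ horizontally by $\delta\gamma_vr_v^2/\alpha$. It stays on the top step, and by (8) the shift cancels the linear term of $v$.

With anchors served by their own pairs, the total cost is now $C_0+\delta^2\Phi(s)$, up to an error of at most $\delta^2/10+O^*(\delta^3)\le\delta^2/5$. Here $C_0=O^*(1)$ is the explicitly computable sum of the constants, and
$$\Phi(s)=\sum_E\Big(\sum_{v\in E}s_v\Big)^2+\sum_v\kappa_v\big(\pi_v(s_v)-s_v^2\big).$$
As $\kappa_v\ge d_v$, the function $\Phi$ is concave in each $s_v$ between consecutive list values. Its minimum is therefore attained on the lists, where the second sum vanishes. This minimum is $0$ if the system is solvable and at least $1$ otherwise.

**No other clustering is better.** The link points have total weight $O^*(\delta)$, so the solutions above cost at most $5N^2/\beta$. By Claim A, no cluster of an optimal solution contains anchors of two nodes. As $k=N$, each node has exactly one cluster, and it contains both anchors of that node.

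The mean of this cluster is within $O^*(\delta)$ of $(\bar x_v,\bar y_v)$. Its centroids therefore lie on the staircase and the left wall, so the optimal solution has the form just analyzed. The optimum is at most $C_0+\delta^2/5$ for a solvable system, and at least $C_0+4\delta^2/5$ otherwise.

**From paths to generators.** Apply the map $(x,y)\mapsto(x+\eta y,\ y+\eta x)$ with $\eta=\delta^3$. Every segment acquires a positive finite slope. Extended linearly at both ends, the image is the graph of $\psi'$ for a strictly convex, differentiable, piecewise quadratic $\psi$. Optimal centroids lie within the span of the data, so the extension does not affect the optimum.

Direct integration shows that the divergence between the images of $z$ and $z'$ is
$$\Delta(z\|z')+\tfrac\eta2\|z-z'\|_2^2+\eta^2\Delta(z'\|z).$$
Round all weights up to multiples of $\delta^3$. The two changes together alter the optimum by $O^*(\delta^3)$.

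Finally, multiply the weights by $\delta^{-3}$ to make them integers. The anchors of a leaf had weight one, so $NT\le\delta^{-3}\le n\le(N^HT)^{O(1)}$. Let $\tau=\delta^{-3}(C_0+\delta^2/3)$. A solvable system gives $\psi_{\rm opt}\le\tau$. Any other system gives
$$\psi_{\rm opt}\ge\tau+\frac1{3\delta}>(1+1/n)\,\tau,$$
because $|\tau|/n=O^*(1)$. The construction has polynomially many segments and distinct points. Since $H\le N$, all its numbers are rationals of polynomial bit length. □
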